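# Rare-Event Causal Testing on a Single Trajectory: A Fourth-Root Law for Piecewise Monotone Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare events often change the system in which they occur. To decide whether the state of a system drives such an event, Chiu, Kulkarni and Sastry compare the distribution of pre-event states with a reference distribution. However, their test needs many independent trajectories and uses only the first event on each. We ask what happens when the comparison uses every event on one trajectory. For scalar time-invariant dynamics, the answer depends on the number $k$ of monotone pieces of the state update. If each step carries an event with probability $p$, regardless of the state, then the gap between the two distributions after $n$ steps has worst-case order

$$\min\Big\{1,\ \frac1{\sqrt{np}}+\Big(\frac{\ln k}{np^2}\Big)^{1/4}\Big\}.$$

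The upper bound needs no stationarity, mixing, continuity or noise density. For each $p$ and each $k\ge2$, one continuous system attains it at all horizons beyond a constant multiple of $1/p$. In particular, a single fold in the dynamics can make the usual Kolmogorov–Smirnov calibration report a nonexistent cause with probability tending to one.

## I. INTRODUCTION

Accidents, outages and market crashes recur, and each occurrence affects what the system does next. The data on such a system often consist of one long record. Chiu, Kulkarni and Sastry [1] test whether the state influences a rare event by pooling the states seen just before the event. Their model lets events feed back into the dynamics, but their test never meets this feedback, because it stops each trajectory at its first event. This suggests the following question.

**Main Question (Q):** Suppose that events affect the state, but the state does not affect events. Along a single trajectory, how quickly must the pre-event states come to resemble all the states?

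**Running Example:** The flow on a road is recorded continuously. Each accident changes the later flow. An engineer plots the distribution of pre-accident flows against that of all flows, and sees a gap. We want to know how large a gap the aftermath of accidents can produce by itself.

At any fixed flow level, a martingale inequality controls the gap. However, the test maximizes over levels, and feedback lets the maximizing level depend on the whole event history. With unrestricted feedback, the gap need not vanish [6], [7].

We answer **Q**, up to universal constants, for scalar systems whose update has at most $k$ monotone pieces. The main finding is that for every $k\ge2$ the worst-case gap decays like $n^{-1/4}$. We also prove the endpoint case $k=1$, where the classical rate $n^{-1/2}$ holds with no logarithmic loss.

The exponent has an informal explanation. To produce a false gap, a system can run a binary search whose answers come from the event history. A search of depth $r$ must keep rewriting an $r$-bit address, and a map with $k$ pieces processes about $\log_2k$ bits per step. So $r$ rounds take about $r^2/\log_2k$ steps, and $n$ steps allow $r\approx\sqrt{n\log_2 k}$. Each round gains one standard deviation, which gives a gap of $\sqrt{r/(np)}$. We construct such a system and prove that no system does better.

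## II. RELATED WORK

### A. Independence Tests for Events in Time Series

The guarantees in [1] are for independent trajectories. On one trajectory, the relevant object is a marked empirical process. Koul and Stute [2] give its limit theory for stationary autoregressions, and Chan and Zhang [3] treat nonstationary models of unit-root type. Finite-sample uniform bounds for Markov chains are available under regeneration assumptions [4], [5]. However, these results do not give a rate that is uniform over a class containing transient and arbitrarily slowly mixing systems. Our bound depends only on $n$, $p$ and $k$.

### B. Uniform Laws for Adaptively Generated Data

Rakhlin, Sridharan and Tewari [6] characterize uniform martingale laws of large numbers, which fail for thresholds. Ben-Eliezer and Yogev [7] give the corresponding binary-search attack on Bernoulli sampling. Alon et al. [8] obtain optimal sampling bounds in terms of the Littlestone dimension, which is infinite here. Smoothing the conditional laws removes the obstruction [9], and Blanchard, Shetty and Rakhlin [10] identify the exact smoothness condition for learning against an adversary who chooses freely from a family of laws.

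Mineiro and Howard [11] and Hultberg, Zachariah and Ribeiro [12] give confidence bands for distribution functions under arbitrary dependence. Their widths are controlled by smoothness and by the depth of the data's binary search tree, respectively. However, our systems can have purely atomic transitions and search trees of depth $n$, so none of these results yields a vanishing bound for our class.

We borrow two ideas from this literature. Our lower bound slows down the search of [6], [7]. Our upper bound for $k\ge2$ sums exponential supermartingales over adaptively refined cells, as in [12]. The new step is to choose the cells using the Green's function of the system.

### C. Interval Dynamics

Counting the monotone pieces of iterates and coding points by their itineraries are standard tools for interval maps [13]. It is also well known that piecewise linear maps can carry out symbolic computation [14]. We use these ideas to measure how fast a system can exploit its own event history.

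## III. PRELIMINARIES

We use the model of [1] with a scalar state:

$$X_{t+1}=f(X_t,A_t,W_t),\qquad t\ge0.\tag{1}$$

Here $A_t\in\{0,1\}$ indicates an event, the noise $W_t$ is i.i.d., and $f$ is measurable. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the supremum norm.

**Definition 1.** A map $\mathbb R\to\mathbb R$ has *at most $k$ pieces* if $\mathbb R$ can be partitioned into at most $k$ intervals, on each of which the map is nondecreasing or nonincreasing. We call (1) a *$k$-piece system* if every $f(\cdot,a,w)$ has at most $k$ pieces. The partition may depend on $(a,w)$.

The null hypothesis of [1] concerns the first event. We extend it to all events.

**Definition 2.** The null hypothesis $H_0$ states that the $A_t$ are i.i.d. Bernoulli$(p)$ for some $p\in(0,1/2]$, and that $X_0$, $(A_t)$ and $(W_t)$ are independent.

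From one trajectory, let $N=\sum_{t=0}^{n-1}A_{t+1}$, and define

$$\hat b_1(x)=\frac1N\sum_{t=0}^{n-1}A_{t+1}\mathbf 1\{X_t\le x\},\qquad \hat b_2(x)=\frac1n\sum_{t=0}^{n-1}\mathbf 1\{X_t\le x\},\qquad D_n=\|\hat b_1-\hat b_2\|.$$

If $N=0$, set $\hat b_1=\hat b_2$. These are the estimates of [1], applied to the segments between events, with the event probability estimated by the pooled value $N/n$.

Under $H_0$, the following process is a martingale in $n$ for each fixed $x$:

$$M_n(x)=\sum_{t=0}^{n-1}(A_{t+1}-p)\mathbf 1\{X_t\le x\}.$$

**Proposition 1.** On every trajectory,

$$\max(N,np)\,D_n\le3\|M_n\|\qquad\text{and}\qquad np\,D_n\ge\|M_n\|-2|N-np|.$$

*Proof.* See Appendix A.

**Running Example:** In the single-link simulation of [1], $f(x,a,w)=(1-\mu(a))x+\mu(a)u+w$ with a constant inflow $u$, so $k=1$. If the inflow instead falls steeply once the road is congested, the update can rise and then fall. Then $k\ge2$.

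## IV. METHODS

### A. Main Algorithm

The test needs an upper bound on $k$. It does not need $p$, $f$ or the noise law.

> **Algorithm 1: Hypothesis testing on one trajectory.**
>
> **Data:** $(X_t,A_{t+1})_{0\le t<n}$, a bound $k$, and a level $\alpha\le1/e$.
>
> 1. Compute $N$, $\hat b_1$, $\hat b_2$ and $D_n$.
> 2. Reject $H_0$ if $ND_n^2>C_0\big(\ln(1/\alpha)+\sqrt{n\ln k}\big)$, with $C_0$ as in Theorem 1.

*Note on the baseline method.* The classical calibration rejects when $ND_n^2$ exceeds a constant depending on $\alpha$. It is valid when $f$ ignores $A_t$, since the events then select an independent random subsample of the states.

### B. Theoretical Guarantees

Our first theorem shows that Algorithm 1 has level $\alpha$.

**Theorem 1 (Upper bound).** There is a universal constant $C_0$ with the following property. For every $k\ge1$, every $k$-piece system satisfying $H_0$, every $n\ge1$ and every $u\ge1$,

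$$\mathbb P\Big(\max(N,np)\,D_n^2>C_0\big(u+\sqrt{n\ln k}\big)\Big)\le e^{-u}.$$

*Proof.* See Appendix B.

Our second theorem shows that the term $\sqrt{n\ln k}$ is necessary, even for a system that does not depend on $n$.

**Theorem 2 (Matching lower bound).** For every $k\ge2$ and $p\in(0,1/2]$, there is a $k$-piece system satisfying $H_0$, with states in $[0,3]$ and all maps $f(\cdot,a,w)$ continuous, such that for every $n\ge1$,

$$\mathbb P\left(D_n\ge c\min\Big\{1,\Big(\frac{\ln k}{np^2}\Big)^{1/4}\Big\}\right)\ge1-\frac C{\sqrt{np}}.$$

*Proof.* The system is given in Section V and analyzed in Appendix C.

For this system $ND_n^2\to\infty$ in probability. The baseline therefore rejects a true null hypothesis with probability tending to one.

**Remark 1.** Theorem 1 is also sharp for $k=1$. If $X_{t+1}=X_t+1$, then $D_n$ is $1-N/n$ times the classical two-sample Kolmogorov–Smirnov statistic, which has order $(np)^{-1/2}$.

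**Remark 2.** These theorems determine the null behavior of the statistic $D_n$. Theorem 2 is not a lower bound for every possible test. The constants from our proofs are large, and we have not optimized them.

## V. RESULTS

Our results are analytical, and we report no experiments. We first construct the system of Theorem 2, and then state the horizons that the theorems imply.

### A. A System with a Slowly Vanishing Gap

The state alternates between two regions. In $[0,1]$ it rests at a node of a search tree and counts events. In $[2,3]$ it travels to the next node. The searches are grouped into epochs $m=1,2,\dots$, with parameters

$$r_m=2^m,\qquad \ell_m=\Big\lceil\max\Big\{\frac{2\cdot10^4}{p},\frac{r_m}{\log_2k}\Big\}\Big\rceil,\qquad d_m=\Big\lceil\frac{2r_m}{\log_2k}\Big\rceil.$$

Note that $d_m\le2\ell_m$ and $\ell_m\le\ell_{m+1}\le2\ell_m$. The noise takes values in $\{0,1,2,\dots\}$, with $\mathbb P(W_t\ge m)=1/\ell_m$ for $m\ge1$.

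*a) Cells.* Epoch $m$ has a complete binary tree with $r_m$ levels. Give each node $v$ an open interval in $(0,1)$, called its cell. Choose the cells with disjoint closures, accumulating only at $1$, and order them as follows.

- Each cell lies to the right of the cells of its left subtree, and to the left of those of its right subtree.
- All cells of epoch $m$ lie to the left of those of epoch $m+1$.

Let $v^-$ and $v^+$ be the left and right children of $v$. If $v$ is a leaf, let both be the root of the next tree.

Identify each cell with $\mathbb R$ by an increasing homeomorphism, and write its points as $(v,s)$. On the cells of epoch $m$, set

$$T_a(v,s)=(v,\ s+\ell_ma-\lfloor\ell_mp\rfloor).$$

Let $T_a$ be the identity off the cells. Then $T_a$ is an increasing homeomorphism of $[0,3]$.

*b) Codes.* Choose disjoint nondegenerate closed intervals

$$I_0<I_1<I_*<I_2<\dots<I_{k-1}$$

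in $[2,3]$. For $k=2$ the list ends at $I_*$. Let $\psi_j:[2,3]\to I_j$ be the affine bijection that is increasing for even $j$ and decreasing for odd $j$. Let $\psi_*:[0,1]\to I_*$ be the decreasing affine bijection.

For a word $\mathbf j\in\{0,\dots,k-1\}^d$, put $\psi_{\mathbf j}=\psi_{j_1}\circ\dots\circ\psi_{j_d}$. The $k^d$ *cylinders* $\psi_{\mathbf j}([2,3])$ of length $d$ are disjoint.

Go through the cells from left to right, listing $(v,-)$ and then $(v,+)$ for each. Assign to each pair of epoch $m$ the rightmost cylinder of length $d_m$ that is disjoint from those already assigned. Call its word $\mathbf j(v,\pm)$. The cylinders never run out, because $d_m$ is nondecreasing and

$$\sum_m2^{r_m+1}k^{-d_m}\le\sum_m2^{1-r_m}<1.$$

The assigned cylinders run from right to left. Hence there is a continuous nonincreasing map $E:[0,1)\to[2,3]$ with

$$E(v,s)=\begin{cases}\psi_{\mathbf j(v,-)}\circ\psi_*(v^-,0),&s\le0,\\ \psi_{\mathbf j(v,+)}\circ\psi_*(v^+,0),&s\ge1.\end{cases}$$

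*c) Dynamics.* For $w\ge1$, choose points $z_w<z_w'$ strictly between the cells of epochs $w$ and $w+1$. Define:

- $f(\cdot,a,0)$ to be $T_a$ on $[0,1]$, $\psi_j^{-1}$ on each $I_j$, and $\psi_*^{-1}$ on $I_*$;
- $f(\cdot,a,w)$, for $w\ge1$, to be $E\circ T_a$ on $[0,z_w]$ and $T_a$ on $[z_w',3]$.

Interpolate linearly across the remaining bounded gaps, and extend by constants at the two ends. Start at $X_0=(v,0)$, where $v$ is the first root.

All these maps are continuous. For $w=0$, the map rises through $[0,1]$ and $I_0$, falls through $I_1$ and $I_*$, and then alternates on $I_2,\dots,I_{k-1}$. It has $k$ pieces. For $w\ge1$, it falls until $z_w'$ and then rises, so it has two pieces.

### B. Required Horizon

Fix a confidence level and a small $\varepsilon>0$. Table I gives the horizon beyond which $D_n\le\varepsilon$ with that confidence, for every $k$-piece system under $H_0$.

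| Dynamics | Worst-case gap | Required horizon |
|---|---|---|
| $k=1$ | $\min\{1,(np)^{-1/2}\}$ | $1/(p\varepsilon^2)$ |
| $k\ge2$ | $\min\{1,(\ln k/(np^2))^{1/4}\}$ | $\ln k/(p^2\varepsilon^4)$ |

**Table I.** Both columns are sharp up to constant factors.

**Running Example:** For monotone traffic dynamics, about $\varepsilon^{-2}$ accidents suffice, however rare they are. With a fold, the worst case needs about $p^{-1}\varepsilon^{-4}$ accidents. Rarer events leave the system more time to rearrange its state between them.

## VI. CONCLUSION AND FUTURE WORK

We determined how large a gap event feedback can create in the statistic of [1] on one scalar trajectory. A bound on the number of monotone pieces forces the gap to vanish. The worst-case exponent is $1/2$ for one piece and $1/4$ for any larger fixed number.

Our slow system is transient and has discrete noise. It would be useful to know the rates for specific families, such as randomly switched quadratic maps. Constants small enough for practice, and a counterpart of Definition 1 for vector states, also remain to be found.

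## APPENDIX

### A. Preliminaries

**Proof of Proposition 1.** By definition,

$$M_n(x)=N\big(\hat b_1(x)-\hat b_2(x)\big)+(N-np)\hat b_2(x).$$

Taking $x$ large shows that $|N-np|\le\|M_n\|$. The identity then gives $ND_n\le2\|M_n\|$ and $ND_n\ge\|M_n\|-|N-np|$. Since $D_n\le1$, we also have $|ND_n-npD_n|\le|N-np|$. Both claims follow. ∎

### B. Methods

#### 1) Reduction to marked chains

Let $(F_t,B_t)_{t\ge1}$ be i.i.d., where $F_t$ is a jointly measurable random map of $\mathbb R$ and $B_t$ is Bernoulli$(p)$. The mark $B_t$ may depend on $F_t$. Define

$$Y_t=F_t(Y_{t-1}),\qquad S_m(x)=\sum_{t=0}^{m-1}(B_{t+1}-p)\mathbf 1\{Y_t\le x\},\qquad \tau_J=\inf\{t\ge0:Y_t\in J\}.$$

We write $\mathbb P_y$ and $\mathbb E_y$ when $Y_0=y$.

**Proposition 2.** Suppose each $F_t$ has at most $\kappa$ pieces, where $\kappa\ge2$. For all $y$, all integers $m\ge0$ and $L\ge1$, and all $|\theta|\le1/2$,

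$$\mathbb E_y\sup_xe^{\theta S_m(x)}\le\exp\big(2mp\theta^2+3m/L+CL\ln\kappa\big).$$

**Proposition 3.** Suppose each $F_t$ is monotone. For all $y$, $n$ and $u\ge1$,

$$\mathbb P_y\Big(\max_{m\le n}\|S_m\|>C(\sqrt{npu}+u)\Big)\le e^{-u}.$$

**Proof of Theorem 1.** Split $M_n$ into its even and odd times. For $i\in\{0,1\}$, set

$$Y_j=X_{2j+i},\qquad B_{j+1}=A_{2j+i+1},\qquad F_{j+1}=f(\cdot,A_{2j+i+1},W_{2j+i+1})\circ f(\cdot,A_{2j+i},W_{2j+i}).$$

The pairs $(F_j,B_j)$ are i.i.d. and independent of $Y_0$. The number of pieces is submultiplicative under composition, because a monotone preimage of an interval is an interval. So $F_j$ has at most $k^2$ pieces, and $M_n$ is a sum of two processes $S_m$ with $m\le n$.

Put $H=u+\sqrt{n\ln k}$. We claim that, with probability at least $1-e^{-u}$,

$$\|M_n\|\le C(\sqrt{npH}+H).\tag{2}$$

For $k=1$, apply Proposition 3 to each parity, with $u+1$ in place of $u$. If $\ln k>n$, use $\|M_n\|\le n\le H$. Otherwise apply Proposition 2 with

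$$L=\big\lceil\sqrt{n/\ln k}\,\big\rceil,\qquad \theta=\pm\min\big\{1/2,\sqrt{H/(np)}\big\}.$$

By Markov's inequality and a union bound over signs and parities, with probability at least $1-e^{-u}$ both processes have norm at most $2np|\theta|+CH/|\theta|$. This proves (2).

Proposition 1 and $D_n\le1$ give

$$\max(N,np)D_n^2\le3\|M_n\|\min\{1,\ 3\|M_n\|/(np)\}.$$

Under (2), the right side is at most $C_0H$. Use the second term of the minimum if $H\le np$, and the first otherwise. ∎

#### 2) Two tools

The first tool is a form of the classical piercing lemma for intervals, usually attributed to Gallai.

**Lemma 1.** Let $\mathcal H$ be a family of compact intervals. Suppose an interval $I$ contains no $j+1$ disjoint members of $\mathcal H$. Then $I$ can be partitioned into at most $j$ points and at most $j+1$ intervals that contain no member of $\mathcal H$.

*Proof.* For $z\in I$, let $\nu(z)$ be the largest number of disjoint members in $I\cap(-\infty,z]$. The level sets of $\nu$ are intervals, and level zero contains no member. A level set cannot contain both a member $[l,r]$ and a point $z<l$, since then $\nu(r)>\nu(z)$. So it suffices to split off the least element, if there is one, of each positive level set. ∎

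The second tool is a potential on intervals. Let $G(y,\cdot)$ be a kernel whose total mass is finite and does not depend on $y$. For an interval $J$, let $\mathcal U(J)$ consist of the rays $(z,\infty)$ and $[z,\infty)$ with $z\in J$. Let $G^+(J)$ and $G^-(J)$ be the supremum and infimum of $G(y,U)$ over $y\in J$ and $U\in\mathcal U(J)$. Define

$$\omega(J)=G^+(J)-G^-(J).$$

The potential $\omega$ increases with $J$, and equals its supremum over compact subintervals. Taking complements of rays shows that it is unchanged by reflecting the line. Empty parts of partitions are ignored below.

#### 3) Proof of Proposition 2

Set $\eta=1/256$ and $G(y,\cdot)=\sum_{t=1}^L\mathbb P_y(Y_t\in\cdot)$. Then $0\le\omega\le L$. Call an interval $J$ *regular* if

$$G(y,U)\le G(y',U)+\eta\qquad\text{for all }y\le y'\text{ in }J\text{ and all }U\in\mathcal U(J).$$

Points are regular. Regularity passes to subintervals and is preserved by reflection.

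**Step 1. The line can be partitioned into at most $2049\kappa^L$ regular intervals.**

Suppose $J_1<\dots<J_h$ are disjoint irregular intervals. Choose witnesses $y_i<y_i'$ and $U_i$ for each. Then $U_1\supset\dots\supset U_h$. Say that a map $F$ *inverts* $i$ if $F(y_i)\in U_i$ and $F(y_i')\notin U_i$.

A map with at most $\beta$ pieces inverts at most $2\beta$ indices. Indeed, at most $\beta-1$ indices have $y_i$ and $y_i'$ in different pieces. Moreover, one piece cannot contain both points of two inverted indices $i<j$. On such a piece $F$ would be nonincreasing, so $F(y_i')\ge F(y_j)\in U_j\subset U_i$, a contradiction.

The map $F_t\circ\dots\circ F_1$ has at most $\kappa^t$ pieces. Taking expectations and summing over $t$ gives

$$h\eta\le\sum_{i=1}^h\big[G(y_i,U_i)-G(y_i',U_i)\big]\le\sum_{t=1}^L2\kappa^t\le4\kappa^L.$$

So $h\le1024\kappa^L$. Every irregular interval contains a compact irregular interval, and Lemma 1 gives the partition.

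**Step 2. Let $J$ be regular and $y\in J$. Then $J$ can be partitioned into:**

- at most three points, one of which is $y$;
- at most two *near* intervals $J'$, with $\omega(J')\le\omega(J)-\eta$;
- at most two *far* intervals $J'$, with $\mathbb P_y(\tau_{J'}\le L)\le2\eta$.

By reflection, it suffices to split $J\cap(-\infty,y)$ into a far interval, at most one point, and a near interval. Let the far interval be

$$\{z\in J:\ z<y,\ G(y,J\cap(-\infty,z])\le2\eta\}.$$

By continuity of measure, it has $G(y,\cdot)$-mass at most $2\eta$. This bounds the probability of hitting it by time $L$.

From the rest of $J\cap(-\infty,y)$, split off the least element if there is one. Call what remains $J'$. Take $y'\in J'$ and $U\in\mathcal U(J')$. Strictly below the endpoint of $U$ there is a point $z\in J$ outside the far interval. Hence $G(y,[l,z])>2\eta$ for some $l\in J$. By regularity,

$$G(y',U)\le G(y,U)+\eta\le G(y,[l,\infty))-2\eta+\eta\le G^+(J)-\eta.$$

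Since $G^-(J')\ge G^-(J)$, the interval $J'$ is near.

**Step 3. Induction on time.**

Define

$$\Pi_m(x)=\prod_{t<m:\,Y_t\le x}e^{\theta(B_{t+1}-p)-2p\theta^2}.$$

For $|s|\le1$ we have $\mathbb Ee^{s(B_1-p)}\le e^{p(e^s-1-s)}\le e^{ps^2}$. So for fixed $x$, both $\Pi_m(x)$ and $\Pi_m(x)^2$ are supermartingales starting at one. Put

$$\Psi_m(J,y)=\mathbb E_y\sup_{x\in J}\Pi_m(x),\qquad \Gamma_m(J)=10\cdot8^{\omega(J)/\eta}\,e^{3m/L}.$$

We prove that $\Psi_m(J,y)\le\Gamma_m(J)$ for all regular $J$ and all $y\in\mathbb R$. This is clear for $m=0$. Assume it for all times smaller than $m$.

First let $y\notin J$, so that $\tau=\tau_J\ge1$. Before time $\tau$, each state lies on one side of all of $J$. Thus $\Pi_{\tau\wedge m}(x)$ has the same value $\Pi$ for every $x\in J$, and $\mathbb E_y\Pi^2\le1$ by optional stopping. The strong Markov property and the induction hypothesis give

$$\Psi_m(J,y)\le\mathbb E_y\Big[\Pi\,\big(\mathbf 1\{\tau>m\}+\mathbf 1\{\tau\le m\}\,\Gamma_m(J)e^{-3\tau/L}\big)\Big].\tag{3}$$

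The right side is at most $\Gamma_m(J)$, as required. If also $\mathbb P_y(\tau\le L)\le2\eta$, then applying Cauchy–Schwarz to (3) gives

$$\Psi_m(J,y)\le1+\Gamma_m(J)\sqrt{2\eta+e^{-6}}\le1+\Gamma_m(J)/8.\tag{4}$$

Now let $y\in J$. Bound the supremum over $J$ by the sum of the suprema over the parts from Step 2. Each point contributes at most $1$. The near and far intervals do not contain $y$, so the case just proved applies to them. Each near interval contributes at most $\Gamma_m(J)/8$, because its potential is smaller by at least $\eta$. Each far interval contributes at most $1+\Gamma_m(J)/8$, by (4). Hence

$$\Psi_m(J,y)\le5+\Gamma_m(J)/2\le\Gamma_m(J).$$

This completes the induction. Finally, $e^{\theta S_m(x)}\le e^{2mp\theta^2}\Pi_m(x)$. Summing over the partition from Step 1 gives

$$\mathbb E_y\sup_xe^{\theta S_m(x)}\le20490\,\kappa^L\,8^{256L}\,e^{2mp\theta^2+3m/L}.\qquad∎$$

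#### 4) Proof of Proposition 3

In Steps 1–3, assume that every $F_t$ is nondecreasing. Fix an integer $\ell\ge1/p$. Let $\zeta$ be independent of the marked chain, with $\mathbb P(\zeta\ge t)=(1-\frac1{2\ell})^t$ for $t\ge0$. Define $\omega$ from the kernel

$$G(y,\cdot)=\mathbb E_y\sum_{t=0}^{\zeta}\mathbf 1\{Y_t\in\cdot\}.$$

Its total mass is $2\ell$. For each upper ray $U$, the function $G(\cdot,U)$ is nondecreasing. Therefore

$$\omega([l,r])=G(r,[l,\infty))-G(l,(r,\infty)),$$

and $G(y,I)\le\omega(I)$ whenever $y\in I$.

**Step 1. Let $g>0$, $\omega(I)\le g$ and $y\in I$. Then $I$ can be partitioned into:**

- at most two points;
- at most six *light* intervals $J$, with $\omega(J)\le5g/6$;
- at most two *remote* intervals $J$, with $\mathbb P_y(\tau_J\le\zeta)\le1/4$.

Call a compact interval $[l,r]\subset I$ *heavy* if $\omega([l,r])>5g/6$. An interval that contains no heavy interval is light. Put $a=G^-(I)$. All the values defining $\omega(I)$ lie in $[a,a+g]$, so a heavy interval satisfies

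$$G(r,[l,\infty))>a+5g/6,\qquad G(l,(r,\infty))<a+g/6.\tag{5}$$

Consider $I\cap[y,\infty)$. Let $J$ be the set of its points $z$ such that $[y,z]$ contains two disjoint heavy intervals and $I\cap[z,\infty)$ contains a heavy interval.

The points that fail the first condition form an initial segment with no two disjoint heavy intervals. By Lemma 1, this segment splits into at most one point and two light intervals. The other points outside $J$ form a light final segment. It remains to show that the interval $J$ is remote.

Given a compact subinterval of $J$, choose heavy intervals $[l_i,r_i]$, $i=1,2,3$, such that $y\le l_1$, $r_1<l_2$, and the subinterval lies in $[r_2,l_3]$. Let $R=(r_1,r_3]$. By monotonicity and (5),

$$G(y,R)\le G(l_1,(r_1,\infty))-a<g/6.$$

For $z\in[r_2,l_3]$, in contrast,

$$G(z,R)\ge G(r_2,[l_2,\infty))-G(l_3,(r_3,\infty))>2g/3.$$

The strong Markov property and the memorylessness of $\zeta$ give $\mathbb P_y(\tau_{[r_2,l_3]}\le\zeta)\le1/4$. Exhausting $J$ by compact intervals shows that it is remote. To finish, apply the reflected argument to $I\cap(-\infty,y]$ and delete the second copy of $y$.

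**Step 2. For every $y$, we have $\mathbb E_y\max_{m\le\ell}\|S_m\|\le C_1\sqrt{\ell p}$, with $C_1$ universal.**

Let $q=40$, and write $\|\cdot\|_q$ for the $L^q(\mathbb P_y)$ norm. Define

$$Z(I)=\max_{m\le\zeta}\sup_x\Big|\sum_{t=0}^m(B_{t+1}-p)\mathbf 1\{Y_t\in I,\ Y_t\le x\}\Big|.$$

Let $\Phi$ be the supremum of $\|Z(I)\|_q/\sqrt{pg}$ over all $g\ge1/p$, all $I$ with $\omega(I)\le g$, and all $y\in I$. It is finite, because $Z(I)\le\zeta+1$.

Fix such $g$, $I$ and $y$. Let $V$ be the number of visits to $I$ up to time $\zeta$. Expand $V^q$ over ordered times, and use $G(z,I)\le g$ for $z\in I$ repeatedly. This gives $\mathbb E_yV^q\le q!\,g^q$.

We use Burkholder's inequality [15, Theorem 21.1]. For martingale differences $\xi_t$ with filtration $(\mathcal F_t)$, it states that

$$\Big\|\sup_m\Big|\sum_{t\le m}\xi_t\Big|\Big\|_q\le C_q\Big(\Big\|\Big(\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\Big)^{1/2}\Big\|_q+\big\|\sup_t|\xi_t|\big\|_q\Big).$$

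Apply it with $\zeta$ included in the initial $\sigma$-field. For every fixed interval $I'\subset I$, we obtain

$$\Big\|\max_{m\le\zeta}\Big|\sum_{t=0}^m(B_{t+1}-p)\mathbf 1\{Y_t\in I'\}\Big|\Big\|_q\le C\big(\|\sqrt{pV}\|_q+1\big)\le C\sqrt{pg}.\tag{6}$$

If $pg\le2$, then $|B_{t+1}-p|\le(B_{t+1}-p)+2p$ and (6) give $\|Z(I)\|_q\le C$.

If $pg>2$, use the partition from Step 1. Every set $I\cap(-\infty,x]$ is an initial union of whole parts, possibly followed by an initial portion of one light or remote interval. There are at most ten nonempty initial unions, and (6) controls each of them.

For a light or remote interval $J$, we have $Z(J)=0$ unless $\tau_J\le\zeta$. Restarting at $\tau_J$ gives

$$\mathbb E_y\max_JZ(J)^q\le\sum_J\mathbb E_yZ(J)^q\le\Phi^q(pg)^{q/2}\Big(6\big(\tfrac56\big)^{20}+2\cdot\tfrac14\Big)\le\tfrac23\,\Phi^q(pg)^{q/2}.$$

Together, the two cases give $\Phi\le C+(2/3)^{1/40}\Phi$. So $\Phi$ is bounded by a universal constant. Now take $I=\mathbb R$ and $g=2\ell$. The event $\{\zeta\ge\ell\}$ is independent of the marked chain and has probability at least $1/2$, which proves Step 2.

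**Step 3. Tail bound.**

Take $\ell=\lceil\max\{n/u,1/p\}\rceil$ and $s=8C_1\sqrt{\ell p}$. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $m>\sigma_j$ with $\|S_m-S_{\sigma_j}\|>s$.

By Step 2, given the past at a finite $\sigma_j$, the probability that $\sigma_{j+1}-\sigma_j\le\ell$ is at most $1/8$. The conditional mean of $e^{-2(\sigma_{j+1}-\sigma_j)/\ell}$ is therefore at most $1/8+e^{-2}<e^{-1}$. For $j=\lceil3u\rceil$, this gives

$$\mathbb P_y(\sigma_j\le n)\le e^{2n/\ell-j}\le e^{-u}.$$

Each increment of $S_m$ has norm at most one. So on $\{\sigma_j>n\}$,

$$\max_{m\le n}\|S_m\|\le j(s+1)\le C(\sqrt{npu}+u).$$

**Step 4. Decreasing maps.**

Give $F_t$ the sign $+1$ if it is nondecreasing, and $-1$ otherwise. We may assume that $-1$ has positive probability. Divide the times $t\ge0$ into two classes, according to the product of the signs of $F_1,\dots,F_t$. Both classes are almost surely infinite.

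Let $t_0<t_1<\cdots$ list one class. The blocks $(F_t,B_t)_{t_j<t\le t_{j+1}}$ are i.i.d. and independent of $Y_{t_0}$. The composition of the maps in each block is nondecreasing, and its first mark $B_{t_j+1}$ is Bernoulli$(p)$. So Steps 1–3 apply to the chain $(Y_{t_j})$ with these marks.

For $m\le n$, the process $S_m$ is the sum of two such partial sums, each with at most $n$ terms. A union bound finishes the proof. ∎

### C. Results

**Proof of Theorem 2.** We analyze the system of Section V-A.

**Step 1. Rounds.**

Suppose the state arrives at $(v,0)$ at time $\sigma$, where $v$ belongs to epoch $m$. It stays in the cell of $v$ up to and including the first time $t\ge\sigma$ with $W_t\ge m$. The number $\Lambda$ of steps spent there is geometric with mean $\ell_m$. After its last update, the counter equals the integer

$$s=\sum_{t=\sigma}^{\sigma+\Lambda-1}(\ell_mA_t-\lfloor\ell_mp\rfloor).$$

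The next state is $E(v,s)\in[2,3]$. There, a step with $W_t\ge1$ leaves the state fixed, and a step with $W_t=0$ removes the outermost map $\psi$. After $d_m+1$ steps of the second kind, the state is $(v^+,0)$ if $s>0$, and $(v^-,0)$ otherwise.

Call this passage from one node to the next a *round*. Epoch $m$ consists of $r_m$ rounds, and no cell is ever revisited. For each round, also define

$$\Delta=\sum_{t=\sigma}^{\sigma+\Lambda-1}(A_t-p).$$

Rounds use consecutive blocks of the i.i.d. sequence $(A_t,W_t)$, ending at stopping times. Hence the triples consisting of $\Lambda$, $\Delta$ and the duration are independent across rounds. Their law depends only on the epoch.

**Step 2. Duration.**

Since $\mathbb P(W_t=0)\ge1/2$, a round of epoch $m$ has mean duration at most $\ell_m+2(d_m+1)\le7\ell_m$. Its variance is at most $C\ell_m^2$. Put $n_m=r_m\ell_m$, so that $2n_m\le n_{m+1}\le4n_m$. The time $\Theta_m$ at which epoch $m$ ends has mean at most $14n_m$ and variance at most $Cn_m^2/r_m$. By Chebyshev's inequality,

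$$\mathbb P(\Theta_m>15n_m)\le C/r_m.\tag{7}$$

If $n<15n_1$, then $np$ is bounded by a universal constant, and the theorem is trivial once $C$ is large enough. Otherwise, fix $m$ with $15n_m\le n<60n_m$. Write $r=r_m$ and $\ell=\ell_m$.

**Step 3. Gain in one epoch.**

Let $v_1,\dots,v_r$ be the nodes visited in epoch $m$, and index $s$, $\Lambda$ and $\Delta$ accordingly. For $j<r$, the cell of $v_j$ lies to the left of the cell of $v_r$ exactly when $s_j>0$.

Let $x_0$ be the left endpoint of the leftmost cell of epoch $m$. Let $x_1$ be the right endpoint of the cell of $v_r$ if $s_r>0$, and its left endpoint otherwise. The visited cells in $(x_0,x_1]$ are exactly those of the nodes $v_j$ with $s_j>0$.

The statistic pairs $X_t$ with $A_{t+1}$, while the counter records $A_t$. Over one stay, the two sums differ by at most one. Also,

$$\Delta_j\le s_j/\ell\le\Delta_j+\Lambda_j/\ell,$$

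so $\Delta_j\mathbf 1\{s_j>0\}\ge\Delta_j^+-\Lambda_j/\ell$, where $\Delta_j^+=\max(\Delta_j,0)$. On $\{\Theta_m\le n\}$, it follows that

$$2\|M_n\|\ge M_n(x_1)-M_n(x_0)\ge\sum_{j=1}^rQ_j,\qquad Q_j=\Delta_j^+-1-\Lambda_j/\ell.\tag{8}$$

The $Q_j$ are i.i.d. Given $\Lambda_j=i\ge\ell$, the variable $\Delta_j$ is a centered binomial. Its second moment is at least $ip/2$, and its fourth moment is at most $4(ip)^2$. Hölder's inequality gives

$$\mathbb E[\Delta_j^+\mid\Lambda_j=i]=\tfrac12\,\mathbb E\big[|\Delta_j|\ \big|\ \Lambda_j=i\big]\ge\frac{(ip/2)^{3/2}}{4ip}\ge\frac{\sqrt{\ell p}}{12}.$$

We have $\mathbb P(\Lambda_j\ge\ell)=(1-1/\ell)^{\ell-1}\ge1/e$ and $\ell p\ge2\cdot10^4$. Therefore

$$\mathbb EQ_j\ge\frac{\sqrt{\ell p}}{33}-2\ge\frac{\sqrt{\ell p}}{66},\qquad \mathbb EQ_j^2\le C\ell p.$$

By (7), (8) and Chebyshev's inequality, $\|M_n\|\ge r\sqrt{\ell p}/300$ with probability at least $1-C/r$.

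**Step 4. Conclusion.**

Since $\operatorname{Var}N\le np\le60r\ell p$, we have $|N-np|\le r\sqrt{\ell p}/1200$ with probability at least $1-C/r$. By Proposition 1 and Step 3, with probability at least $1-C/r$,

$$D_n\ge\frac{r\sqrt{\ell p}}{600\,np}\ge\frac c{\sqrt{\ell p}}.\tag{9}$$

Finally, $r^2/\log_2k\le r\ell\le n$. The definition of $\ell$ then gives

$$\ell\le C\max\big\{1/p,\ \sqrt{n/\ln k}\big\}.$$

Substituting this into (9) yields the stated bound on $D_n$. It also gives

$$r>\frac n{60\ell}\ge c\min\{np,\sqrt{n\ln k}\}\ge c\sqrt{np},$$

so the failure probability is at most $C/\sqrt{np}$. ∎
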